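\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bs X}\newcommand{\bW}{\bs W}\newcommand{\bM}{\bs M}\newcommand{\bB}{\bs B}
\newcommand{\bu}{\bs u}\newcommand{\bx}{\bs x}\newcommand{\bth}{\bs\theta}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}
\newcommand{\sX}{\mathsf X}\newcommand{\sM}{\mathsf M}\newcommand{\sT}{\mathsf T}
\newcommand{\normal}{\mathsf N}\newcommand{\mmse}{\mathsf{mmse}}
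\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\plim}{p-lim}

\title{Statistically Optimal Second Order Algorithms:\\ A Proof via Invariant Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rank-one matrix estimation and generalized linear models with a large random data matrix $\bX$. A second order method works in rounds. In each round it builds diagonal weights from its earlier iterates and solves linear systems in $\bX$ and these weights. Newton's method, Gauss--Newton and iteratively reweighted least squares are examples.

For first order methods, the smallest asymptotic error after $t$ iterations is known and is achieved by Bayes AMP \cite{CMW20,MW22}. We determine the smallest asymptotic error after $t$ rounds of a second order method. It is given by an implicit version of state evolution. A form of expectation propagation, with one linear solve per round, achieves it for all $t$ at once. The optimal convergence is quadratic in rank-one estimation and has order $3/2$ in noiseless compressed sensing. In noiseless real phase retrieval, whenever Bayes AMP succeeds, $\log^*(1/\eps)+O(1)$ rounds are necessary and sufficient to reach error $\eps$.
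\end{abstract}

\section{Introduction}

We study two estimation problems. In $(i)$~rank-one matrix estimation, the data are $\bX=\bth\bth^\sT/n+\bW$, with $\bW$ a Wigner matrix. In $(ii)$~regression, the data are a matrix $\bX\in\R^{n\times d}$ with i.i.d.\ entries and labels $y_i$ that depend on $\ip{\bx_i}{\bth}$, with $n/d\to\delta$. In both problems the goal is to estimate $\bth$.

Celentano, Montanari and Wu \cite{CMW20} found the smallest error that a general first order method (GFOM) can reach in $t$ iterations, and showed that Bayes approximate message passing (AMP) attains it. Montanari and Wu \cite{MW22} gave a short proof by orthogonalizing the iterates, and used the bound to benchmark phase retrieval algorithms. Their benchmark does not apply to one of the competitors, the prox-linear algorithm, because that algorithm solves a subproblem at every step.

The same difficulty arises for Newton's method, Gauss--Newton and iteratively reweighted least squares (IRLS). These solve systems such as $(\bX^\sT\bs D_t\bX+\bs D_t')\bs z=\bs a_t$, with diagonal weights that depend on earlier iterates. A well conditioned solve can be emulated by many first order steps. Hence the first order theory tells us where these algorithms must stall, but not how fast they can get there. Their cost is naturally measured by the number of times the weights change, since each change calls for a new factorization. We therefore ask:
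\begin{quote}
\centering\emph{What is the optimal estimation algorithm with $t$ rounds of reweighted linear algebra?}
\end{quote}

The answer is easiest to state in problem $(i)$. Let $\rho=\E\Theta^2$ be the second moment of the prior, and let $v_q$ be the posterior variance of $\Theta$ in a Gaussian channel with signal-to-noise ratio $q$. For both classes of algorithms, the optimal error after $t$ steps is $\E v_{q_t}$, where $q_0=0$ and
\begin{align*}
\text{first order \cite{CMW20,MW22}:}\qquad &q_{t+1}=\rho-\E\,v_{q_t}\,,\\
\text{second order (this paper):}\qquad &q_{t+1}=\rho-\E\,\frac{v_{q_t}}{1+(q_{t+1}-q_t)\,v_{q_t}}\,.
\end{align*}
More precisely, we prove the following.
\begin{itemize}
\item We find the exact optimal error after $t$ rounds in both problems. The lower bound allows any finite number of solves and matrix functions in each round.
\item We show that a version of expectation propagation (EP) \cite{Min01,OW01} with coordinate-wise variances attains the bound at every $t$. It solves a single, suitably safeguarded, linear system per round.
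\item We derive the optimal convergence rates, with sharp constants, for rank-one estimation, noiseless compressed sensing and noiseless phase retrieval.
\end{itemize}

The closest earlier result is due to Dudeja, Liu and Ma \cite{DLM24}. For rank-one estimation in rotationally invariant noise, they find the optimal algorithm among those that apply a function of the \emph{fixed} matrix $\bX$ at each step. That algorithm is a relative of vector AMP \cite{RSF19}, and the class does not allow reweighting. For Gaussian noise, which both papers cover, this restriction makes the difference between linear and quadratic convergence (Remark \ref{rmk:unweighted}).

Celentano, Cheng, Pananjady and Verchand \cite{CCPV25} prove a state evolution for iterations with saddle point updates, which include weighted least squares steps. It describes a given algorithm, whereas we optimize over all algorithms. Our version of EP uses scalar cavity variances, as proposed in \cite{COFW16}. The finite-time law of diagonal EP under a variance profile is studied in \cite{XS26}, and an analogy between EP and Newton's method in fixed dimension appears in \cite{DB18}.

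The proof has three steps.
\begin{enumerate}
\item[$(I)$] \emph{Passage to the limit.} State evolution lets us run the whole algorithm in one Hilbert space, where $\bX$ becomes a bounded operator. This is an operator form of the familiar splitting of a matrix-vector product into a Gaussian part and an Onsager term; see e.g.\ \cite{Yan20}, and \cite{CCPV25} for a related Hilbert space viewpoint.
\item[$(II)$] \emph{Invariant subspace.} Everything computed in one round lies in the smallest subspace that contains all functions of the past and is invariant under $\bX$ and the weights. This subspace consists of the variables that are \emph{affine} in the new Gaussian observations, conditionally on the past.
\item[$(III)$] \emph{Projection.} Using the orthogonalization idea of \cite{MW22}, we project the signal onto this subspace. The norm of the projection obeys the implicit recursion, and the projection itself solves the EP equations.
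\end{enumerate}

Section \ref{sec:example} illustrates the results on two noiseless problems. Section \ref{sec:rankone} defines the class of algorithms and states the results for rank-one estimation, which are proved in Section \ref{sec:proof}. Section \ref{sec:reg} treats regression. The appendices contain the proofs for regression and the computation of the rates.

\section{An example: counting linear solves in noiseless recovery}\label{sec:example}

Let $X_{ij}$ be i.i.d.\ $\normal(0,1/n)$ and $n/d\to\delta$. We consider two models.

\emph{Phase retrieval.} Here $\delta>1$, the $\theta_j$ are i.i.d.\ $\normal(0,1)$, and $y_i=|\ip{\bx_i}{\bth}|$. To break the sign symmetry, the algorithm also receives $\bu\sim\normal(\sqrt{\eps_0}\,\bth,\bs I_d)$, where $\eps_0>0$ may be arbitrarily small.

\emph{Compressed sensing.} Here $\bs y=\bX\bth$. The $\theta_j$ are i.i.d., standard normal with probability $\alpha$ and zero otherwise, and $0<\alpha<\delta<1$.

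Let $e_t$ be the infimum of $\plim\|\hat\bth^t-\bth\|_2^2/d$ over second order methods with $t$ rounds, as defined in Sections \ref{sec:gsom} and \ref{sec:reg}. First order methods are special cases, so $e_t\to0$ whenever the error of Bayes AMP tends to zero. In phase retrieval this is found numerically to hold for $\delta$ above about $1.13$ \cite{BKM19}. The next statement is derived from Theorem \ref{thm:glm} in Appendix \ref{app:rates}.

\begin{corollary}\label{cor:noiseless}
In both models, $e_t>0$ for all $t$, and the EP algorithm of Section \ref{sec:reg} achieves $e_t$ for all $t$. Suppose that $e_t\to0$.
\begin{enumerate}
\item[$(a)$] In phase retrieval, define $z_\delta$ by $\PP(|N|>z_\delta)=1/\delta$, with $N\sim\normal(0,1)$. Then
\[
e_{t+1}=\exp\Big\{-\frac{2z_\delta^2+o(1)}{e_t}\Big\}\,.
\]
In particular, the least $t$ with $e_t\le\eps$ is $\log^*(1/\eps)+O(1)$, where $\log^*$ is the iterated logarithm.
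\item[$(b)$] In compressed sensing, $e_{t+1}=(a_*/\sqrt\alpha+o(1))\,e_t^{3/2}$, where $a_*>0$ is the unique solution of
\[
\alpha+(1-\alpha)\,\E\frac{Q}{a_*+Q}=\delta\,,\qquad Q:=\frac{\alpha}{1-\alpha}(1+N^2)e^{N^2/2}\,.
\]
\end{enumerate}
For the best first order method, the ratio of consecutive errors tends to $1/\delta$ and to $\alpha/\delta$, respectively, when these errors tend to zero.
\end{corollary}

We add three comments.
\begin{itemize}
\item The rate in $(a)$ is faster than any fixed order of convergence. For comparison, alternating minimization with fresh samples has order $3/2$ \cite{CPT21}, and the prox-linear algorithm converges quadratically \cite{DR19}. Those results hold at finite $n$, while we let $n\to\infty$ before $t\to\infty$.
\item The exponent in $(a)$ has a simple interpretation. Least squares needs only $d$ of the $n$ equations, so it can put its weight on the samples with $y_i>z_\delta/\sqrt\delta$. For such a sample, mistaking $y_i$ for $-y_i$ requires a prediction error of $2z_\delta/\sqrt\delta$. Prediction errors are Gaussian with variance $e_t/\delta$.
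\item Projecting $\bu$ on an isolated top eigenvector of $\bX^\sT\diag(\mathcal T(\bs y))\bX$, with $\mathcal T$ bounded, takes one round. Thus spectral initializations are covered. In fact, for $\eps_0=0$, a nonzero root $\beta$ of our first-round equations \eqref{eq:glmSE} satisfies $\delta\,\E[(N^2-1)^2/(1+\beta N^2)]=1$. This is the equation of \cite{LAL19} for the best spectral estimator, whose squared correlation is $\beta/(1+\beta)$.
\end{itemize}

\section{Symmetric rank-one matrix estimation}\label{sec:rankone}

\begin{setting}\label{set:1}
We observe $\bX=\bth\bth^\sT/n+\bW$ and side information $\bu$.
\begin{itemize}
\item The matrix $\bW$ is symmetric, and the variables $(\sqrt nW_{ij})_{i\le j}$ are independent, centered and sub-Gaussian. They have one fixed law of variance $1$ for $i<j$, and one fixed law for $i=j$.
\item The pairs $(\theta_i,u_i)\in\R\times\R^k$ are i.i.d.\ copies of $(\Theta,U)$, independent of $\bW$, with finite second moments. We put $\rho=\E\Theta^2$.
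\end{itemize}
\end{setting}

\subsection{General second order methods (GSOM)}\label{sec:gsom}

We call a Borel function \emph{regular} for a distribution if it has at most linear growth and is continuous almost everywhere under that distribution. This allows signs and thresholds.

After $t$ rounds, the state of a GSOM is a matrix $\bu^{\le t}$ with $n$ rows and a fixed number of columns, starting from $\bu^{\le0}=\bu$. We write $F(\bu^{\le t})\in\R^n$ for the result of applying a real function $F$ to each row. Such functions must be regular for the limiting empirical distribution of the rows, which exists by Lemma \ref{lem:limit} and induction. The \emph{admissible matrices} of round $t+1$ are generated by three rules.
\begin{enumerate}
\item The matrices $\bX$, $\ \diag(F(\bu^{\le t}))$ with $F$ bounded, and $F_1(\bu^{\le t})F_2(\bu^{\le t})^\sT/n$ are admissible.
\item Sums, products and transposes of admissible matrices are admissible.
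\item If $\bs A$ is a square block matrix with admissible blocks and $\varphi:\R\to\R$ is continuous, then the blocks of the matrix function $\varphi(\bs A+\bs A^\sT)$ are admissible.
\end{enumerate}
Round $t+1$ appends finitely many columns to the state. Each is a finite sum of vectors
\begin{equation}\label{eq:gsom}
\bM F(\bu^{\le t})\,,\qquad \bM\text{ admissible.}
\end{equation}
The estimate after $t$ rounds is $\hat\bth^t=F_*(\bu^{\le t})$. None of the functions or expressions depend on $n$.

For $\gamma>0$, let $\varphi_\gamma(x)=1/\max(x,\gamma)$. If $\bM^\sT\bM\succeq\gamma\bs I$, then $\bM^{-1}=\varphi_\gamma(\bM^\sT\bM)\bM^\sT$. So one round can solve any admissible system whose smallest singular value stays bounded away from zero with high probability. Under this proviso, and with bounded weights, the class contains Newton's method, Gauss--Newton, IRLS, alternating minimization, vector AMP, and the prox-linear method with a square loss. A nonquadratic subproblem, such as the $\ell_1$ step of \cite{DR19}, is not a single round.

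\subsection{Main results for rank-one matrix estimation}

Let $H_q=q\Theta+\sqrt q\,N$, with $N\sim\normal(0,1)$ independent of $(\Theta,U)$. Define
\[
m_q=\E[\Theta\mid H_q,U]\,,\qquad v_q=\Var(\Theta\mid H_q,U)\,,\qquad \mmse(q)=\E v_q\,.
\]
We regard $m_q,v_q$ both as random variables and as functions of $(H_q,U)$. (Our $q$ is the $\gamma^2$ of \cite{MW22}.) For $x\ge q$, put
\[
L(q,x)=\E\,\frac{v_q}{1+(x-q)v_q}\,,
\]
and define the \emph{implicit state evolution}
\begin{equation}\label{eq:SE}
q_0=0\,,\qquad q_{t+1}=\min\big\{x\ge q_t:\ x=\rho-L(q_t,x)\big\}\,.
\end{equation}
The proof will show that this set is never empty.

\begin{theorem}\label{thm:main}
Under Setting \ref{set:1}, the output of any GSOM after $t$ rounds satisfies
\begin{equation}\label{eq:bound}
\plim_{n\to\infty}\frac1n\|\hat\bth^t-\bth\|_2^2\ \ge\ \mmse(q_t)\,.
\end{equation}
The limit in probability exists, and its infimum over all GSOMs equals $\mmse(q_t)$.
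\end{theorem}

We next describe the optimal algorithm. It starts from $\bs f^0=\bs h^0=\bs0$, outputs $\hat\bth^t=m_{q_t}(\bs h^t,\bu)$, and stops changing if $q_{t+1}=q_t$. Otherwise, let $\Delta=q_{t+1}-q_t$ and $\tau=\rho-q_{t+1}$, and let $\bs m,\bs v$ be the vectors $m_{q_t}(\bs h^t,\bu)$, $v_{q_t}(\bs h^t,\bu)$. Set
\[
\bB=\diag\Big(\frac{\bs v}{1+\Delta\bs v}\Big)^{1/2},\qquad \bM=\bs I-\bB(\bX-\tau\bs I)\bB\,,\qquad \bs a=\bB\big(\bX\bs m-(\rho-q_t)\bs m-\bs h^t\big)\,.
\]
The update is
\begin{equation}\label{eq:EP}
\bM\bx=\bs a\,,\qquad \bs f^{t+1}=\bs m+\bB\bx\,,\qquad \bs h^{t+1}=(\bX-\tau\bs I)\bs f^{t+1}\,.
\end{equation}
When $\bs v>0$, this reads
\[
\bs f^{t+1}=\big(\diag(1/\bs v-q_t)+\rho\bs I-\bX\big)^{-1}(\bs m/\bs v-\bs h^t)\,.
\]
This is the parallel EP update with site precisions $1/v_i-q_t$ and a deterministic cavity precision. Since $\bM$ might have a few eigenvalues near zero, we \emph{safeguard} the solve by taking
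\begin{equation}\label{eq:safe}
\bx=\varphi_\gamma\Big(\bM+\frac Kn\,\bB\big(\bs f^t(\bs f^t)^\sT+\bs m\bs m^\sT\big)\bB\Big)\,\bs a\,.
\end{equation}

\begin{theorem}\label{thm:EP}
Assume Setting \ref{set:1}. Suppose that, for each $t$, the function $m_{q_t}$ is regular and $v_{q_t}$ is almost everywhere continuous for the law of $(H_{q_t},U)$. Then there are constants $K=K_t$ and $\gamma=\gamma_t$ for which the safeguarded algorithm is a GSOM and achieves equality in \eqref{eq:bound} for every $t$. The safeguard can be dropped in any round in which the smallest singular value of $\bM$ is bounded away from zero with high probability.
\end{theorem}

The hypothesis holds, for instance, if $\Theta$ is bounded and $U$ is either constant or a Gaussian observation of $\Theta$.

Let $q_*$ be the smallest solution of $q=\rho-\mmse(q)$, which is the limit point of Bayes AMP. Write $k_q=\E[(\Theta-m_q)^3\mid H_q,U]$. The next corollary is proved in Appendix \ref{app:rates}.

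\begin{corollary}\label{cor:quadratic}
We have $q_t\uparrow q_*$. Suppose that $q_*>0$, $\lambda:=\E v_{q_*}^2<1$ and $\kappa:=\E k_{q_*}^2>0$. Then $q_t<q_*$ for all $t$, and
\[
\lim_{t\to\infty}\frac{q_*-q_{t+1}}{(q_*-q_t)^2}=\frac{\kappa}{2(1-\lambda)}\,.
\]
\end{corollary}

Thus $\log_2\log(1/\eps)+O(1)$ rounds are necessary and sufficient to come within $\eps$ of $\mmse(q_*)$. Bayes AMP converges linearly, with ratio $\lambda$. The condition $\kappa>0$ fails only if $\Theta$ is conditionally Gaussian given $U$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:EP}}\label{sec:proof}

We write $\Pi_\cK$ for the orthogonal projection on a closed subspace $\cK$, and $f\otimes g$ for the operator $k\mapsto\ip gkf$. All $\sigma$-fields contain the null sets.

\subsection{Any GSOM can be run in a Hilbert space}\label{sec:limit}

Let $\omega_1,\dots,\omega_n$ and $\Omega$ be independent and uniform on $[0,1]$, and independent of $\bW$. We may take $(\theta_i,u_i)$ and $(\Theta,U)$ to be the same Borel function of $\omega_i$ and of $\Omega$. Call a function \emph{smooth} if it is $C^1$ with bounded gradient.

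We use two known facts about $\bW$. The first is that $\|\bW\|_{\rm op}$ is bounded with high probability. The second is state evolution \cite{BM11,CL21}, in the form of \cite[Theorem 2]{MW22} with zero signal.

\begin{theorem}[State evolution]\label{thm:AMP}
Let $\phi_j:\R^{j+1}\to\R$, $j\ge0$, be smooth. Let $(\Gamma_j)_{j\ge1}$ be a centered Gaussian sequence, independent of $\Omega$, with $\E\Gamma_{i+1}\Gamma_{j+1}=\E\Phi_i\Phi_j$, where $\Phi_j=\phi_j(\Gamma_{\le j},\Omega)$. Put $b_{ji}=\E\,\partial_i\phi_j(\Gamma_{\le j},\Omega)$ and
\[
\bs z^{j+1}=\bW\phi_j(\bs z^{\le j},\bs\omega)-\sum_{i=1}^jb_{ji}\,\phi_{i-1}(\bs z^{\le i-1},\bs\omega)\,.
\]
Then the empirical distribution of the rows of $(\bs z^{\le j},\bs\omega)$ converges in probability to the law of $(\Gamma_{\le j},\Omega)$, in the Wasserstein distance $W_2$.
\end{theorem}

Let $Z_1,Z_2,\dots$ be i.i.d.\ standard normal and independent of $\Omega$. Let $\cH$ be the space of square integrable functions of $(\Omega,Z_1,Z_2,\dots)$. Choose any orthonormal basis of $\cH$, and let $Z:\cH\to\cH$ be the linear isometry that sends its $j$-th element to $Z_j$. Then $(Zf)_{f\in\cH}$ is a centered Gaussian family, independent of $\Omega$, with covariance $\ip fg$. The limit of $\bW$ will be $Z+Z^*$.

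An \emph{elementary pair} consists of a sequence of random vectors and an element of $\cH$, obtained from $(\bs\omega,\Omega)$ in finitely many steps. A step either applies the same smooth function to both members of some earlier pairs, or applies $\bW$ and $Z+Z^*$ to the two members of an earlier pair. We write $\bx\leadsto\xi$ if, for every $\eps>0$, some elementary pair $(\bx',\xi')$ satisfies
\[
\|\xi-\xi'\|\le\eps\qquad\text{and}\qquad\PP\big(\|\bx-\bx'\|_2\le\eps\sqrt n\big)\to1\,.
\]
By the triangle inequality, it suffices to find such approximants with $\bx'\leadsto\xi'$. For a bounded operator $\sM$, we write $\bM\leadsto\sM$ if $\|\bM\|_{\rm op}$ is bounded with high probability and $\bx\leadsto\xi$ implies both $\bM\bx\leadsto\sM\xi$ and $\bM^\sT\bx\leadsto\sM^*\xi$.

\begin{lemma}\label{lem:limit}
Let $\bx^j\leadsto\xi^j$ for $j\le k$, and write $\bx=(\bx^j)_{j\le k}$, $\xi=(\xi^j)_{j\le k}$.
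\begin{enumerate}
\item[$(a)$] The empirical distribution of the rows of $\bx$ converges in probability, in $W_2$, to the law of $\xi$.
\item[$(b)$] If $F$ is regular for this law, then $F(\bx)\leadsto F(\xi)$. Also, $\phi(\bs\omega)\leadsto\phi(\Omega)$ for every $\phi\in L^2[0,1]$.
\item[$(c)$] We have $\bW\leadsto Z+Z^*$ and $\bx^1(\bx^2)^\sT/n\leadsto\xi^1\otimes\xi^2$. For bounded regular $F$, the limit of $\diag(F(\bx))$ is multiplication by $F(\xi)$. The relation $\leadsto$ is preserved by rules 2 and 3 of Section \ref{sec:gsom}.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ In Theorem \ref{thm:AMP} we may take $\Gamma_{j+1}=Z\Phi_j$. Stein's lemma gives $\ip{\Phi_j}{Zg}=\sum_ib_{ji}\ip{\Phi_{i-1}}g$ for all $g\in\cH$. Hence
\[
(Z+Z^*)\Phi_j=\Gamma_{j+1}+\sum_{i\le j}b_{ji}\Phi_{i-1}\,,
\]
which matches the expression of $\bW\phi_j(\bs z^{\le j},\bs\omega)$ in terms of the AMP iterates. By induction on the number of steps, any finite set of elementary pairs has the form $(\phi(\bs z^{\le j},\bs\omega),\phi(\Gamma_{\le j},\Omega))$, for one AMP sequence and smooth functions $\phi$. So Theorem \ref{thm:AMP} gives the claim for elementary pairs. The general case follows from the triangle inequality for $W_2$.

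$(b)$ The claim is clear for smooth $F$. In general, choose a smooth $F_1$ with $\|F(\xi)-F_1(\xi)\|<\eps$. The function $(F-F_1)^2$ has quadratic growth and is almost everywhere continuous. By $(a)$, $\|F(\bx)-F_1(\bx)\|_2^2/n$ converges in probability to $\|F(\xi)-F_1(\xi)\|^2<\eps^2$. For $\phi(\bs\omega)$, use the law of large numbers in place of $(a)$.

$(c)$ The claim for $\bW$ follows from the definition and the bound on $\|\bW\|_{\rm op}$. For rank-one matrices, note that normalized inner products converge by $(a)$. For diagonal matrices, apply $(b)$ to $(x,x')\mapsto F(x)x'$. Rule 2 is immediate. For rule 3, approximate $\varphi$ uniformly by a polynomial, on an interval that contains the spectrum of the limit operator and, with high probability, that of the matrix.
\end{proof}

In particular $\bth\leadsto\Theta$, and
\[
\bX\leadsto\sX:=S+Z^*\,,\qquad\text{where}\quad Sf:=\ip\Theta f\,\Theta+Zf\,.
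\]
Every vector computed by a GSOM therefore has a limit in $\cH$, obtained by evaluating the same expression with $\sX$ and $U$. If $\hat\bth^t\leadsto\hat\Theta$, the error converges in probability to $\|\hat\Theta-\Theta\|^2$.

\subsection{One round stays in a space of conditionally affine variables}\label{sec:spaces}

For a closed subspace $\cK\subseteq\cH$, define $\cF(\cK)=\sigma(U,\ Sf:f\in\cK)$ and $q(\cK)=\|\Pi_\cK\Theta\|^2$. The next lemma is a coordinate-free form of the orthogonalization in \cite{MW22}.

\begin{lemma}\label{lem:orth}
$(a)$ If $g\in L^2(\cF(\cK))$, then $Z^*g\in\cK$.

$(b)$ Let $h=S\Pi_\cK\Theta$. Then $(\Theta,U,h)$ has the law of $(\Theta,U,H_{q(\cK)})$, and the conditional law of $\Theta$ given $\cF(\cK)$ is its conditional law given $(h,U)$.
\end{lemma}

\begin{proof}
If $k\perp\cK$, then $Zk$ is independent of $\cF(\cK)$, so $\ip{Z^*g}k=\E[g\,Zk]=0$. This proves $(a)$.

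For $(b)$, note that $h=q(\cK)\Theta+Z\Pi_\cK\Theta$. If $k\in\cK$ is orthogonal to $\Pi_\cK\Theta$, then $Sk=Zk$. These variables are jointly independent of $(\Theta,U,h)$, and together with $(h,U)$ they generate $\cF(\cK)$.
\end{proof}

We now construct subspaces $\cK_t$ that do not depend on the algorithm. Put $\cK_0=\{0\}$ and $\cF_t=\cF(\cK_t)$. Suppose that $\cK_t\subseteq L^2(\cF_t)$. For a closed subspace $\cK\supseteq\cK_t$, let
\[
\Lambda_t(\cK)=\overline{\rm span}\,\Big(L^2(\cF_t)\cup\big\{w\,Sf:\ w\in L^\infty(\cF_t),\ f\in\cK\big\}\Big)\ \subseteq\ L^2(\cF(\cK))\,.
\]
Set $\cK^0=\cK_t$ and $\cK^{j+1}=\Lambda_t(\cK^j)$. These spaces increase, because $\cK^0\subseteq\cK^1$ and $\Lambda_t$ is monotone. Let $\cK_{t+1}$ be the closure of their union. Since $S$ is continuous,
\begin{equation}\label{eq:fixedspace}
\cK_{t+1}=\Lambda_t(\cK_{t+1})\subseteq L^2(\cF_{t+1})\,,
\end{equation}
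so the construction can continue.

\begin{lemma}\label{lem:inv}
$\cK_{t+1}$ is the smallest closed subspace that contains $L^2(\cF_t)$ and is invariant under $\sX$ and under multiplication by $L^\infty(\cF_t)$.
\end{lemma}

\begin{proof}
By \eqref{eq:fixedspace}, $\cK_{t+1}$ contains $L^2(\cF_t)$ and is invariant under $S$ and $L^\infty(\cF_t)$. It is invariant under $Z^*$ by Lemma \ref{lem:orth}$(a)$, and hence under $\sX$.

Let $\mathcal O$ be another subspace with these properties. It contains $\cK^0$. Suppose that it contains $\cK^j$, and let $f\in\cK^j$. Since $\cK^j\subseteq\cK^{j+1}\subseteq L^2(\cF(\cK^j))$, Lemma \ref{lem:orth}$(a)$ gives $Z^*f\in\cK^j$. Hence $Sf=\sX f-Z^*f\in\mathcal O$, and so $\cK^{j+1}\subseteq\mathcal O$.
\end{proof}

\subsection{Optimal conditionally affine estimation}\label{sec:affine}

\begin{lemma}\label{lem:affine}
Let $\cF$ be a $\sigma$-field, $\xi\in L^2$, $m=\E[\xi|\cF]$ and $v=\Var(\xi|\cF)$. Let $\mathcal N$ be a linear space of centered Gaussian variables, independent of $\sigma(\cF,\xi)$. Fix $N_0\in\mathcal N$, and put $\Delta=\E N_0^2$ and $b=v/(1+\Delta v)$. Let $\mathcal L$ be the closed span of $L^2(\cF)$ and of the variables
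\[
w\cdot\big(\E[NN_0]\,\xi+N\big)\,,\qquad w\in L^\infty(\cF),\ N\in\mathcal N\,.
\]
Then $\Pi_{\mathcal L}\xi=m+b\,(\Delta\xi+N_0-\Delta m)$ and $\|\xi-\Pi_{\mathcal L}\xi\|^2=\E b$.
\end{lemma}

\begin{proof}
The proposed projection lies in $\mathcal L$: if $\Delta>0$ then $b$ is bounded, and if $\Delta=0$ the expression equals $m$. The residual is $R=(1-\Delta b)(\xi-m)-bN_0$. It satisfies
\[
\E[R|\cF]=0\,,\qquad \E[R\xi|\cF]=(1-\Delta b)v=b\,,\qquad \E[RN|\cF]=-b\,\E[NN_0]\,.
\]
Hence $R$ is orthogonal to all generators of $\mathcal L$, and $\E R^2=\E R\xi=\E b$.
\end{proof}

\begin{lemma}\label{lem:q}
For every $t$, the number $q_t$ is well defined and equals $q(\cK_t)$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. Assume the claim for $t$, and let $\cK\supseteq\cK_t$. Apply Lemma \ref{lem:affine} with
\[
\cF=\cF_t\,,\qquad\xi=\Theta\,,\qquad\mathcal N=Z(\cK\cap\cK_t^\perp)\,,\qquad N_0=Z(\Pi_\cK\Theta-\Pi_{\cK_t}\Theta)\,.
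\]
For $k\in\cK\cap\cK_t^\perp$ we have $\E[N_0\,Zk]=\ip\Theta k$, while $Sk$ is $\cF_t$-measurable for $k\in\cK_t$. Therefore $\mathcal L=\Lambda_t(\cK)$. Also $\Delta=q(\cK)-q_t$, and $v$ has the law of $v_{q_t}$ by Lemma \ref{lem:orth}$(b)$. We conclude that
\[
q(\cK^{j+1})=\rho-L\big(q_t,q(\cK^j)\big)\,,\qquad q(\cK^0)=q_t\,.
\]
The sequence $q(\cK^j)$ increases to $q(\cK_{t+1})$. The map $x\mapsto\rho-L(q_t,x)$ is continuous and nondecreasing, so this limit is its smallest fixed point in $[q_t,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that the limits of the columns of $\bu^{\le t}$ are $\cF_t$-measurable. This holds for $t=0$. If it holds for $t$, then by Lemma \ref{lem:inv} the limits of the matrices in rule 1, and their adjoints, preserve $\cK_{t+1}$. This property passes to sums, products and norm limits, and so to the limits of all admissible matrices. Hence the limits of the vectors \eqref{eq:gsom} lie in $\cK_{t+1}\subseteq L^2(\cF_{t+1})$, which proves the claim.

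It follows that $\hat\Theta$ is $\cF_t$-measurable. By Lemmas \ref{lem:orth}$(b)$ and \ref{lem:q},
\[
\|\hat\Theta-\Theta\|^2\ge\E\Var(\Theta|\cF_t)=\mmse(q_t)\,.
\]

For the converse, let $\mathcal R_t$ be the set of limits of $F(\bu^{\le t})$, over all GSOMs and all bounded continuous $F$. It suffices to show that $\mathcal R_t$ is dense in $L^2(\cF_t)$. Finitely many GSOMs can be run side by side. So $\mathcal R_t$ is dense in $L^2(\cF_t')$, where $\cF_t'\subseteq\cF_t$ is generated by the limits of the states of all $t$-round GSOMs. Clearly $\cF_0'=\cF_0$.

Suppose that $\cF_t'=\cF_t$. Let $\mathcal O$ be the closed span of the limits of all vectors \eqref{eq:gsom}. It contains $\mathcal R_t$, and it is invariant under $\sX$ and under multiplication by $\mathcal R_t$. By truncation, each element of $L^\infty(\cF_t)$ is a limit in probability of a uniformly bounded sequence in $\mathcal R_t$. Hence $\mathcal O$ is invariant under $L^\infty(\cF_t)$. Lemma \ref{lem:inv} gives $\mathcal O\supseteq\cK_{t+1}\supseteq S\cK_{t+1}$, and thus $\cF_{t+1}'=\cF_{t+1}$.
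\end{proof}

\begin{remark}\label{rmk:unweighted}
Suppose that the diagonal matrices in rule 1 must be multiples of the identity, so that there is no reweighting. The proof goes through with constant $w$, and Lemma \ref{lem:affine} holds with $v$ replaced by $\E v$. The optimal recursion is then \eqref{eq:SE} with $v_{q_t}$ replaced by its mean. Under the assumptions of Corollary \ref{cor:quadratic}, its linearization at $q_*$ has ratio $(\lambda-\bar v^2)/(1-\bar v^2)$, where $\bar v=\E v_{q_*}$. This ratio is positive, because $\kappa>0$ forces $v_{q_*}$ to be nonconstant. Quadratic convergence thus requires reweighting.
\end{remark}

\subsection{Expectation propagation computes the projection}\label{sec:EPproof}

We now prove Theorem \ref{thm:EP}. Let $f_t=\Pi_{\cK_t}\Theta$ and $h_t=Sf_t$. By Lemma \ref{lem:orth}$(b)$, it suffices to show that $\bs f^t\leadsto f_t$ and $\bs h^t\leadsto h_t$. This is trivial for $t=0$. Assume it for $t$, with $\Delta>0$. Let $m,v$ be the posterior mean and variance given $(h_t,U)$, and put $b=v/(1+\Delta v)$. By \eqref{eq:SE}, $\E b=\tau$. The limits of $\bM$ and $\bs a$ are
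\[
\sM=I-\sqrt b\,(\sX-\tau)\sqrt b\,,\qquad a=\sqrt b\,\big(\sX m-(\rho-q_t)m-h_t\big)\,.
\]

\paragraph{The projection solves the system.}
By \eqref{eq:fixedspace} and Lemma \ref{lem:affine},
\[
f_{t+1}=m+\sqrt b\,x_*\,,\qquad x_*:=\sqrt b\,(h_{t+1}-h_t-\Delta m)\,,\qquad\E[x_*|\cF_t]=0\,.
\]
If $k\in\cK_{t+1}$, then $Sk\in\cK_{t+1}$, so $\ip{f_{t+1}}{Sk}=\ip\Theta{Sk}=\rho\ip\Theta k$. Expanding the left side gives $\ip{Z^*f_{t+1}}k=\tau\ip{f_{t+1}}k$. Since $Z^*f_{t+1}\in\cK_{t+1}$, we obtain $Z^*f_{t+1}=\tau f_{t+1}$. Therefore
\begin{equation}\label{eq:onsager}
h_{t+1}=(\sX-\tau)f_{t+1}\,,\qquad\sM x_*=x_*-\sqrt b\,(\sX-\tau)(f_{t+1}-m)=a\,.
\end{equation}

\paragraph{The system is coercive up to two directions.}
Let $p_1=\sqrt b\,f_t$ and $p_2=\sqrt b\,m$. These are $\cF_t$-measurable, so $x_*\perp p_1,p_2$.

We have $\E v\le\rho-q_t$, because $f_t$ is $\cF_t$-measurable. The inequality is strict, since otherwise $q_{t+1}=q_t$. Hence $\Delta\,\E[vb]=\E v-\E b<\Delta$, which gives
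\begin{equation}\label{eq:contr}
\E b^2\le\E[vb]<1\,.
\end{equation}

Take $x\perp p_1,p_2$, and put $g=\sqrt b\,x$ and $R=x-\sqrt b\,Zg$. Since $g\perp f_t$, the variable $Zg$ is independent of $(\Theta,U,h_t)$. In particular $\E[b(Zg)^2]=\tau\|g\|^2$, and so
\[
\ip x{\sM x}=\|x\|^2+\tau\|g\|^2-2\ip g{Zg}-\ip\Theta g^2=\|R\|^2-\ip\Theta g^2\,.
\]
Using $g\perp m$ and the same independence, $\ip\Theta g=\E[(\Theta-m)\sqrt b\,R]$. By Cauchy--Schwarz, $\ip x{\sM x}\ge(1-\E[vb])\|R\|^2$. Moreover,
\[
\|g\|\le\Delta^{-1/2}\|R\|+(\E b^2)^{1/2}\|g\|\,,\qquad\|x\|\le\|R\|+\sqrt\tau\,\|g\|\,.
\]
With \eqref{eq:contr}, these bounds yield $\ip x{\sM x}\ge2\gamma\|x\|^2$ on $\{p_1,p_2\}^\perp$, for some $\gamma>0$.

\paragraph{Conclusion.}
Split a general $x$ as $x'+x''$, with $x'\perp p_1,p_2$ and $x''\in{\rm span}(p_1,p_2)$. As $\sM$ is bounded, $\ip x{\sM x}\ge\gamma\|x'\|^2-C\|x''\|^2$ for some $C$. So for large $K$,
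\[
\sM_K:=\sM+K(p_1\otimes p_1+p_2\otimes p_2)\succeq\gamma I\,.
\]
Thus $\varphi_\gamma(\sM_K)=\sM_K^{-1}$. Since $\sM_Kx_*=a$, the vector \eqref{eq:safe} satisfies $\bx\leadsto x_*$. Together with \eqref{eq:onsager}, this completes the induction.

Finally, $\bM\bx-\bs a\leadsto0$. If $\|\bM^{-1}\|_{\rm op}$ is bounded with high probability, it follows that $\bM^{-1}\bs a\leadsto x_*$ as well.\qed

\section{High-dimensional regression}\label{sec:reg}

\begin{setting}\label{set:2}
We observe $\bX\in\R^{n\times d}$, side information $\bu$, and labels $y_i=\psi(\ip{\bx_i}\bth,\eta_i)$, where $n/d\to\delta\in(0,\infty)$. The three families of variables below are independent.
\begin{itemize}
\item The variables $\sqrt nX_{ij}$ are i.i.d.\ with a fixed centered sub-Gaussian law of variance $1$.
\item The pairs $(\theta_j,u_j)$ are i.i.d.\ copies of $(\Theta,U)$, with finite second moments and $\mmse(0)>0$.
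\item The $\eta_i$ are i.i.d.\ copies of a square integrable $\eta$. The function $\psi$ is regular for the product of $\normal(0,\rho/\delta)$ and the law of $\eta$.
\end{itemize}
\end{setting}

We allow $\eta$ and $\psi$ to be vector valued, which covers side information about the samples.

\subsection{General second order methods}

A GSOM for regression is defined as in Section \ref{sec:gsom}, on $\R^{n+d}$, with the symmetric matrix $\left(\begin{smallmatrix}0&\bX\\ \bX^\sT&0\end{smallmatrix}\right)$ in place of $\bX$. The initial state holds $y_i$ in its first $n$ rows and $u_j$ in its last $d$ rows. An additional column marks the two blocks, so the functions $F$ can differ between them. The estimate is read from the last $d$ rows. Both the samples and the coordinates can thus be reweighted in every round.

\subsection{Main result for generalized linear models}

For $0<s\le\rho/\delta$, let $P\sim\normal(0,\rho/\delta-s)$, $\xi\sim\normal(0,s)$ and $\eta$ be independent, and put $Y=\psi(P+\xi,\eta)$. For $0<x\le s$, define
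\[
\ell_s=\frac1s\E[\xi\mid Y,P]\,,\qquad r_s=\Var(\xi\mid Y,P)\,,\qquad A(s,x)=\E\,\frac{s-r_s}{sx+(s-x)r_s}\,.
\]
The function $A(s,\cdot)$ is continuous and nonincreasing. Start from $\beta_0=0$ and $s_0=\rho/\delta$. Let $(\beta_{t+1},s_{t+1})$ be the solution with the largest $s_{t+1}\in(0,s_t]$ of
\begin{equation}\label{eq:glmSE}
\beta_{t+1}=A(s_t,s_{t+1})\,,\qquad\delta\,s_{t+1}=L(\beta_t,\beta_{t+1})\,.
\end{equation}
The proof shows that $A(s_t,s_t)\ge\beta_t$, so the second equation makes sense. If there is no solution, we set $\beta_{t'}=\infty$ for all $t'>t$, with $\mmse(\infty)=0$. In this notation, the first order recursion of \cite{CMW20,MW22} is $\beta_{t+1}=A(s_t,s_t)$, $\delta s_{t+1}=\mmse(\beta_{t+1})$.

The EP algorithm keeps vectors $\bs g^t,\bs h^t\in\R^d$ and $\bs f^t,\bs p^t\in\R^n$, all zero at $t=0$. It outputs $\hat\bth^t=m_{\beta_t}(\bs h^t,\bu)$. To describe one round, abbreviate $(\beta,s)=(\beta_t,s_t)$ and $(\beta',s')=(\beta_{t+1},s_{t+1})$. Evaluate $m_\beta,v_\beta$ at $(\bs h^t,\bu)$ and $\ell_s,r_s$ at $(\bs y,\bs p^t)$ to get vectors $\bs m,\bs v,\bs\ell,\bs r$. Form the weights
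\[
\bs b=\frac{\bs v}{1+(\beta'-\beta)\bs v}\,,\qquad\bs c=\frac{s-\bs r}{ss'+(s-s')\bs r}\,.
\]
The next iterates $(\bs g,\bs h,\bs f,\bs p)$ solve the linear system
\begin{equation}\label{eq:glmEP}
\begin{aligned}
\bs g&=\bs m+\bs b\odot\big(\bs h-\bs h^t-(\beta'-\beta)\bs m\big)\,,&\qquad\bs h&:=\bX^\sT\bs f+\beta'\bs g\,,\\
\bs f&=\bs\ell-\bs c\odot\big(\bs p-\bs p^t-(s-s')\bs\ell\big)\,,&\bs p&:=\bX\bs g-s'\bs f\,.
\end{aligned}
\end{equation}
If $\bs v,\bs r>0$, eliminating $\bs f$ leaves a $d\times d$ system with matrix $\bX^\sT\diag(1/\bs r-1/s)\bX+\diag(1/\bs v-\beta)$.

As a safeguard, we append seven scalar equations, with each inner product divided by $\sqrt n$:
\begin{equation}\label{eq:pins}
\bs g-\bs m\perp\bs g^t,\bs h^t,\bs m\,;\qquad\bs f-\bs\ell\perp\bs f^t,\bs p^t,\bs\ell\,;\qquad\bX\bs g-\bs p^t-s\bs\ell\perp\bs\ell\,.
\end{equation}
Write \eqref{eq:glmEP}--\eqref{eq:pins} as $\bs T\bs z=\bs a$ with $\bs z=(\bs f,\bs g)$, and take $\bs z=\varphi_\gamma(\bs T^\sT\bs T)\bs T^\sT\bs a$. In the degenerate case $\beta'=\beta$, we instead take $\bs g=\bs m$ and $\bs f=\bs f^t$.

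\begin{theorem}\label{thm:glm}
Under Setting \ref{set:2}, the output of any GSOM after $t$ rounds satisfies
\[
\plim_{n,d\to\infty}\frac1d\|\hat\bth^t-\bth\|_2^2\ \ge\ \mmse(\beta_t)\,,
\]
and the infimum over all GSOMs equals $\mmse(\beta_t)$.

Suppose further that all $m_{\beta_t},\ell_{s_t}$ are regular and all $v_{\beta_t},r_{s_t}$ are almost everywhere continuous. Then, for suitable $\gamma=\gamma_t>0$, the safeguarded EP algorithm achieves equality for every $t$ with $\beta_t<\infty$.
\end{theorem}

The proof is given in Appendix \ref{app:glm}.

\appendix

\section{Proof of Theorem \ref{thm:glm}}\label{app:glm}

\subsection{Any GSOM can be run in a pair of Hilbert spaces}

Take $\bW$ and $\bs\omega$ as in Section \ref{sec:limit}, of size $n'=n+d$, with $\sqrt{n'}W_{ij}$ distributed as $\sqrt nX_{11}$. Let $\pi=\delta/(1+\delta)$. As a function of the set $\{i:\omega_i<\pi\}$, choose a set $I$ of exactly $n$ indices that differs from it in $o_P(n)$ places. Put $\bX=\sqrt{n'/n}\,\bW_{I,I^c}$.

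Generate $\eta_i$ for $i\in I$, and $(\theta_j,u_j)$ for $j\notin I$, as fixed functions of the corresponding entry of $\bs\omega$. At the $o_P(n)$ exceptional indices, use fresh randomness instead. This realizes Setting \ref{set:2}. The exceptions change each input vector by $o_P(\sqrt n)$ in norm, so Lemma \ref{lem:limit} applies.

The space $\cH$ splits as $\cH_1\oplus\cH_2$, according to whether $\Omega<\pi$ or not. We equip each summand with the corresponding conditional probability, so $\eta$ lives on the first and $(\Theta,U)$ on the second. Denote the off-diagonal blocks of $\pi^{-1/2}Z$ by $G:\cH_2\to\cH_1$ and, reusing the letter, $Z:\cH_1\to\cH_2$. Their ranges are centered Gaussian families, independent of $\eta$ and of $(\Theta,U)$ respectively, with
\[
\ip{Gg}{Gg'}=\ip g{g'}/\delta\,,\qquad\ip{Zf}{Zf'}=\ip f{f'}\,.
\]
The limits of $\bX$ and $\bX^\sT$ are
\[
\sX=G+\delta^{-1}Z^*\,,\qquad\sX^\sT=Z+\delta G^*\,,\qquad\text{so that}\quad\ip g{\sX^\sT f}=\delta\ip f{\sX g}\,.
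\]
Since $Z^*\Theta=0$, the limit of $\bs y$ is $Y=\psi(G\Theta,\eta)$.

\subsection{Invariant subspaces and optimal error}

For a closed subspace $\cK\subseteq\cH_2$, put
\[
\cG(\cK)=\sigma(Y,\ Gk:k\in\cK)\,,\qquad\Theta_\cK^\perp=\Theta-\Pi_\cK\Theta\,,\qquad s(\cK)=\|\Theta_\cK^\perp\|^2/\delta\,.
\]
Suppose that $s(\cK)>0$ and $f\in L^2(\cG(\cK))$. If $k\perp\cK+\R\Theta$, then $Gk$ is independent of $\cG(\cK)$. Therefore
\[
\delta G^*f\in\mu(f)\,\Theta+\cK\,,\qquad\mu(f)=\ip f{G\Theta_\cK^\perp}/s(\cK)\,.
\]
The inclusion determines $\mu(f)$ uniquely, because $\Theta\notin\cK$. So $\mu(f)$ does not change when $\cK$ is enlarged, as long as $s(\cK)>0$. All the spaces $\cK$ below form an increasing chain, so we may write $Sf=\mu(f)\Theta+Zf$ without ambiguity.

For a closed subspace $\cJ\subseteq L^2(\cG(\cK))$, let $\cF(\cJ)=\sigma(U,\ Sf:f\in\cJ)$. Let $f_\cJ=\Pi_\cJ G\Theta_\cK^\perp/s(\cK)$ be the vector that represents $\mu$ on $\cJ$, and put $\beta(\cJ)=\|f_\cJ\|^2$. The proof of Lemma \ref{lem:orth} shows two things. First, $Z^*$ maps $L^2(\cF(\cJ))$ into $\cJ$. Second, given $\cF(\cJ)$, the pair $(Sf_\cJ,U)$ is sufficient for $\Theta$, and $(\Theta,U,Sf_\cJ)$ has the law of $(\Theta,U,H_{\beta(\cJ)})$.

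Call $(\cJ,\cK)$ \emph{consistent} if $s(\cK)>0$, $\cJ\subseteq L^2(\cG(\cK))$ and $\cK\subseteq L^2(\cF(\cJ))$. For a consistent pair,
\begin{equation}\label{eq:consistent}
\sX k-Gk\in\cJ\quad(k\in\cK)\,,\qquad\sX^\sT f-Sf\in\cK\quad(f\in\cJ)\,.
\end{equation}

Start from $\cJ_0=\{0\}$ and $\cK_0=\{0\}$. Suppose that $(\cJ_t,\cK_t)$ is consistent, with $\beta(\cJ_t)=\beta_t$ and $s(\cK_t)=s_t$. Write $\cG_t=\cG(\cK_t)$ and $\cF_t=\cF(\cJ_t)$. Set $(\cJ^0,\cK^0)=(\cJ_t,\cK_t)$ and
\begin{align*}
\cJ^{j+1}&=\overline{\rm span}\,\big(L^2(\cG_t)\cup\{w\,Gk:\ w\in L^\infty(\cG_t),\ k\in\cK^j\}\big)\,,\\
\cK^{j+1}&=\overline{\rm span}\,\big(L^2(\cF_t)\cup\{w\,Sf:\ w\in L^\infty(\cF_t),\ f\in\cJ^{j+1}\}\big)\,.
\end{align*}

\begin{lemma}\label{lem:inner}
Both sequences increase, the pairs $(\cJ^j,\cK^j)$ and $(\cJ^{j+1},\cK^j)$ are consistent, and
\[
\beta(\cJ^{j+1})=A\big(s_t,s(\cK^j)\big)\,,\qquad\delta\,s(\cK^{j+1})=L\big(\beta_t,\beta(\cJ^{j+1})\big)>0\,.
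\]
\end{lemma}

\begin{proof}
We use induction on $j$. The required inclusions follow directly from the definitions.

For the first identity, write $\cK=\cK^j$, $x=s(\cK)$, $\xi=G\Theta^\perp_{\cK_t}$ and $k_0=\Pi_\cK\Theta-\Pi_{\cK_t}\Theta$. The field $\cG_t$ is generated by $Y$, by $G\Pi_{\cK_t}\Theta$, and by Gaussian variables independent of these and of $\xi$. So $r:=\Var(\xi|\cG_t)$ has the law of $r_{s_t}$. For $k\in\cK\cap\cK_t^\perp$, decompose
\[
Gk=\frac{\ip k\Theta}{\delta s_t}\,\xi+N(k)\,.
\]
The variables $N(k)$ are jointly independent of $\sigma(\cG_t,\xi)$. Since $\ip{k_0}\Theta=\delta(s_t-x)$,
\[
\E[N(k)N(k_0)]=\frac{\ip k\Theta}\delta\Big(1-\frac{s_t-x}{s_t}\Big)=x\,\frac{\ip k\Theta}{\delta s_t}\,.
\]
Thus Lemma \ref{lem:affine} applies with $N_0=N(k_0)/x$, $\Delta=1/x-1/s_t$ and $\mathcal L=\cJ^{j+1}$. Note that $\Delta\xi+N_0=Gk_0/x$. Now $G\Theta_\cK^\perp=\xi-Gk_0$ has variance $x$, and $Gk_0\in\cJ^{j+1}$. Hence
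\[
\beta(\cJ^{j+1})=\frac1{x^2}\Big(x-\E\frac r{1+\Delta r}\Big)=A(s_t,x)\,.
\]

The second identity follows as in Lemma \ref{lem:q}, with $\mathcal N=Z(\cJ^{j+1}\cap\cJ_t^\perp)$ and $N_0=Z(f_{\cJ^{j+1}}-f_{\cJ_t})$. Positivity holds because $\mmse(0)>0$ implies $\PP(v_{\beta_t}>0)>0$.
\end{proof}

In particular $A(s_t,s_t)=\beta(\cJ^1)\ge\beta_t$. The numbers $s(\cK^j)$ decrease, and they are the iterates of the continuous nondecreasing map
\begin{equation}\label{eq:innermap}
\Psi_t(x)=L\big(\beta_t,A(s_t,x)\big)/\delta\,,\qquad 0<x\le s_t\,.
\end{equation}
They therefore converge to its largest fixed point, or to $0$ if it has none.

Let $\cJ_{t+1},\cK_{t+1}$ be the closures of the two unions. By \eqref{eq:consistent}, $\sX\cK^j\subseteq\cJ^{j+1}$ and $\sX^\sT\cJ^{j+1}\subseteq\cK^{j+1}$. Conversely, \eqref{eq:consistent} recovers $Gk$ from $\sX k$ and $\cJ^j$, and it recovers $Sf$ from $\sX^\sT f$ and $\cK^j$. As in Lemma \ref{lem:inv}, it follows that $\cJ_{t+1}\oplus\cK_{t+1}$ is the smallest closed subspace that contains $L^2(\cG_t)\oplus L^2(\cF_t)$ and is invariant under $\sX$, $\sX^\sT$ and $L^\infty(\cG_t)\oplus L^\infty(\cF_t)$.

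If $\Psi_t$ has a fixed point, then $(\cJ_{t+1},\cK_{t+1})$ is consistent, with parameters $(\beta_{t+1},s_{t+1})$. It also satisfies $G\cK_{t+1}\subseteq\cJ_{t+1}$ and $S\cJ_{t+1}\subseteq\cK_{t+1}$. The two inductions in the proof of Theorem \ref{thm:main} now apply unchanged. They show that the limits of the states of all $(t+1)$-round GSOMs generate exactly $\cG_{t+1}$ on the first block and $\cF_{t+1}$ on the second. So the infimum of the error is $\E\Var(\Theta|\cF_{t+1})=\mmse(\beta_{t+1})$.

If $\Psi_t$ has no fixed point, then $\Theta\in\cK_{t+1}$. By minimality, $\Theta$ lies in the closed span of the limits of vectors \eqref{eq:gsom}, so the infimum is zero. This proves the first part of the theorem.

\subsection{Expectation propagation computes the projection}

Put $g_t=\Pi_{\cK_t}\Theta$, $f_t=f_{\cJ_t}$, $h_t=Sf_t=\beta_t\Theta+Zf_t$ and $p_t=Gg_t$. We show by induction that these are the limits of the EP iterates, which proves the second part of the theorem. We use the abbreviations of Section \ref{sec:reg}, write $m,v,b,\ell,r,c$ for the corresponding random variables, and put $\xi=G(\Theta-g_t)$ and $\Delta=\beta'-\beta$.

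\paragraph{The projection solves the system.}
For $k\in\cJ_{t+1}$ we have $Sk\in\cK_{t+1}$, so $\ip{g_{t+1}}{Sk}=\ip\Theta{Sk}=\rho\,\mu(k)$. This gives $Z^*g_{t+1}=\delta s'f_{t+1}$. For $k\in\cK_{t+1}$ we have $Gk\in\cJ_{t+1}$, so $\ip{f_{t+1}}{Gk}=\mu(Gk)=0$. This gives $\delta G^*f_{t+1}=\beta'(\Theta-g_{t+1})$. Therefore
\[
h_{t+1}=\sX^\sT f_{t+1}+\beta'g_{t+1}\,,\qquad p_{t+1}=\sX g_{t+1}-s'f_{t+1}\,.
\]
Next apply Lemma \ref{lem:affine} to $\cK_{t+1}$ and $\cJ_{t+1}$, as in the proof of Lemma \ref{lem:inner}. Using $r/(1+(1/s'-1/s)r)=s'(1-s'c)$, we get
\begin{align*}
g_{t+1}&=m+b\,(h_{t+1}-h_t-\Delta m)\,,\\
s'f_{t+1}+p_{t+1}-p_t=\Pi_{\cJ_{t+1}}\xi&=s\ell+(1-s'c)\big(p_{t+1}-p_t-(s-s')\ell\big)\,.
\end{align*}
These are the limits of equations \eqref{eq:glmEP}. The limits of \eqref{eq:pins} hold as well, because
\[
\E[g_{t+1}|\cF_t]=m\,,\qquad\E[f_{t+1}|\cG_t]=\ell\,,\qquad\E[\sX g_{t+1}|\cG_t]=p_t+s\ell\,.
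\]
If $\Delta=0$, then $g_{t+1}=m$ and $f_{t+1}=f_t$, as the algorithm prescribes.

Assume from now on that $\Delta>0$. It remains to show that the limit $\mathbb T$ of $\bs T$ is bounded below. For small $\gamma$, the operator $\varphi_\gamma(\mathbb T^*\mathbb T)\mathbb T^*$ is then a left inverse of $\mathbb T$, and Lemma \ref{lem:limit} completes the induction.

\paragraph{Two inequalities.}
Let $c_0=(s-r)/s^2$. We know that
\begin{equation}\label{eq:slack}
\E v\le\delta s\,,\qquad\E\ell^2=\E c_0=A(s,s)\ge\beta\,.
\end{equation}
At least one of these inequalities is strict, since otherwise $(\beta,s)$ would solve \eqref{eq:glmSE}. Also $\delta s'=\E b<\E v$, so $s'<s$. Hence $b$ and $c$ are bounded, and $c\le1/s'$. We have $\E c=\beta'$, $v-b=\Delta vb$, $c-c_0=(s-s')cc_0$ and $cc_0\ge0$. It follows that
\[
\Delta\,\E[vb]=\E v-\delta s'\le\delta(s-s')\,,\qquad(s-s')\,\E[cc_0]=\beta'-\E c_0\le\Delta\,.
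\]
By Cauchy--Schwarz, $(\E b)^2\le\E v\cdot\E[b(1-\Delta b)]$. Moreover, $c^2=cc_0(1+(s-s')c)\le cc_0\,s/s'$. Hence
\[
\Delta\,\E b^2\le\delta s'\Big(1-\frac{\delta s'}{\E v}\Big)\le\delta s'\,\frac{s-s'}s\,,\qquad(s-s')\,\E c^2\le\frac s{s'}(\beta'-\E c_0)\le\frac s{s'}\Delta\,.
\]
Multiply the two bounds in each of the last two displays, and use the strictness in \eqref{eq:slack}. This gives
\begin{equation}\label{eq:contr2}
\E[vb]\,\E[cc_0]<\delta\,,\qquad\E b^2\,\E c^2<\delta\,.
\end{equation}

\paragraph{The system is bounded below.}
Consider a bounded sequence of pairs $(f,g)$ with $\mathbb T(f,g)\to0$, and write $\approx$ for equality up to terms that vanish along it. We must show that $f\approx0$ and $g\approx0$. With $z=\sX g$, $h=\sX^\sT f+\beta'g$ and $p=z-s'f$, the hypothesis says that
\[
g\approx bh\,,\qquad f\approx-cp\,,\qquad\text{and hence}\quad z\approx(1-s'c)p\,.
\]
It also says that, asymptotically, $g\perp g_t,h_t,m$, that $f\perp f_t,p_t,\ell$, and that $z\perp\ell$.

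Put $a=\ip\Theta g$, $\phi=Z^*g/\delta=z-Gg$ and $\tilde\phi=\phi+af_t/\delta$. Since $\ip\phi{f_t}=\ip g{h_t-\beta\Theta}/\delta\approx-\beta a/\delta$, we have
\[
\ip{\tilde\phi}{f_t}\approx0\,,\qquad\|\phi\|^2\approx\|\tilde\phi\|^2+\beta a^2/\delta^2\,.
\]
Up to vanishing errors in $L^2$, the variable $Z\tilde\phi$ is thus independent of $(\Theta,U,h_t)$. Likewise, $Gg-a\xi/(\delta s)$ is independent of $(\xi,p_t,Y)$. As $\E[\xi^2|Y,p_t]=s+s^2(\ell^2-c_0)$, the latter fact gives
\begin{equation}\label{eq:cGg}
\delta\,\E[c(Gg)^2]\approx\beta'\|g\|^2+\frac{a^2}\delta\,\E[c(\ell^2-c_0)]\,.
\end{equation}

Define $R_1=\sqrt b\,(h-Z\tilde\phi/s')$ and $R_2=\sqrt{1-s'c}\,(p-Gg)$. Expanding the squares,
\begin{align*}
\|R_1\|^2&\approx\ip gh-\frac\delta{s'}\|\tilde\phi\|^2=\delta\ip fz+\beta'\|g\|^2-\frac\delta{s'}\|\tilde\phi\|^2\,,\\
\|R_2\|^2&\approx\ip zp-2\ip z{Gg}+\E[(1-s'c)(Gg)^2]=\|\phi\|^2-s'\ip fz-s'\,\E[c(Gg)^2]\,.
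\end{align*}
Let $\nu=\E[(1-s'c)\ell^2]$. Combining these with \eqref{eq:cGg} and $\beta\le\E\ell^2$,
\begin{equation}\label{eq:energy}
\|R_1\|^2+\frac\delta{s'}\|R_2\|^2\approx\frac{a^2}\delta\Big(\frac\beta{s'}-\E[c\ell^2]+\E[cc_0]\Big)\le\frac{a^2}\delta\Big(\frac\nu{s'}+\E[cc_0]\Big)\,.
\end{equation}

The conditions $\ip gm\approx0$ and $\ip z\ell\approx0$ give
\[
\E\big[(\Theta-m)\sqrt b\,R_1\big]\approx a\,,\qquad\E\big[\ell\sqrt{1-s'c}\,R_2\big]\approx-a\nu/\delta\,.
\]
By Cauchy--Schwarz, $a^2\le\E[vb]\|R_1\|^2+o(1)$ and $\|R_2\|^2\ge a^2\nu/\delta^2-o(1)$. Inserting these in \eqref{eq:energy} yields
\[
\|R_1\|^2\le\delta^{-1}\E[vb]\,\E[cc_0]\,\|R_1\|^2+o(1)\,.
\]
By \eqref{eq:contr2}, $R_1\approx0$. Then $a\approx0$, and $R_2\approx0$ by \eqref{eq:energy}. Consequently $g\approx b\,Z\tilde\phi/s'$ and $\tilde\phi\approx\phi\approx-s'c\,Gg$. By the two independence properties, $\|g\|^2\approx\delta^{-1}\E b^2\,\E c^2\,\|g\|^2$. So $g\approx0$, again by \eqref{eq:contr2}.

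It remains to treat $f$. Put $\zeta=\delta G^*f$. Since $g\approx0$, we have $b(Zf+\zeta)\approx0$ and $(1-s'c)f\approx0$. The variable $\xi-s\ell$ vanishes on $\{r=0\}=\{1-s'c=0\}$. It therefore lies in the closure of the range of multiplication by $1-s'c$, and so $\ip f{\xi-s\ell}\approx0$. Together with $\ip f\ell\approx\ip f{p_t}\approx0$, this shows that $\zeta$ is asymptotically orthogonal to $\Theta$ and $g_t$.

Thus, up to vanishing errors, $G\zeta$ is independent of $c$. Similarly $Zf$ is independent of $b$, because $\ip f{f_t}\approx0$. Hence
\begin{align*}
\delta s'\|f\|^2&\approx\E[b(Zf)^2]\approx-\ip{b\,Zf}\zeta\le(\E b^2)^{1/2}\,\|f\|\|\zeta\|+o(1)\,,\\
\|\zeta\|^2&=\delta\ip f{G\zeta}\approx\delta s'\ip f{c\,G\zeta}\le s'(\delta\,\E c^2)^{1/2}\,\|f\|\|\zeta\|+o(1)\,.
\end{align*}
Multiplying these and using \eqref{eq:contr2} gives $\|f\|\|\zeta\|\approx0$. The first line then gives $f\approx0$.\qed

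\section{Proofs of the convergence rates}\label{app:rates}

\subsection{Proof of Corollary \ref{cor:quadratic}}

Realize the channels jointly as $H_x=x\Theta+B_x$, with $B$ a Brownian motion. By Lemma \ref{lem:affine}, $L(q,x)$ is the risk of an estimator based on $(U,H_q,H_x)$ that is affine in $H_x$. Since $(H_x,U)$ is sufficient, $L(q,x)\ge\mmse(x)$.

Suppose that $q_t\le q_*$. The function $\rho-L(q_t,x)-x$ is nonnegative at $x=q_t$ and nonpositive at $x=q_*$, so $q_{t+1}\le q_*$. Also $q_{t+1}\ge\rho-\mmse(q_t)$, because $L(q_t,\cdot)$ is nonincreasing. Hence $q_t\uparrow q_*$.

If $q_t<q_{t+1}=q_*$, then $L(q_t,q_*)=\mmse(q_*)$, so the affine estimator equals $m_{q_*}$ almost surely. Given $(U,H_{q_t})$, the variable $H_{q_*}$ has a positive density. Hence $h\mapsto m_{q_*}(h,U)$ is almost surely affine. Its second derivative is $k_{q_*}$, so this contradicts $\kappa>0$.

For the rate we use two results of \cite{GWSV11}. For $q>0$ and any prior, $\E|\Theta-m_q|^j\le C_jq^{-j/2}$ with universal constants $C_j$. Moreover, $\mmse$ is infinitely differentiable on $(0,\infty)$, with
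\[
\mmse'(q)=-\E v_q^2\,,\qquad\mmse''(q)=\E[2v_q^3-k_q^2]\,.
\]
Since the moment bounds are uniform in the prior, these formulas can be averaged over $U$. By uniform integrability, all the expectations involved are continuous in $q>0$.

Let $\Delta_t=q_{t+1}-q_t$. Expanding the definition of $L$,
\[
L(q_t,q_{t+1})=\E v_{q_t}-\Delta_t\E v_{q_t}^2+\Delta_t^2\E v_{q_t}^3+O(\Delta_t^3)\,.
\]
Comparing with the Taylor expansion of $\mmse$ at $q_t$, we find
\[
\rho-\mmse(q_{t+1})-q_{t+1}=L(q_t,q_{t+1})-\mmse(q_{t+1})=\big(\kappa/2+o(1)\big)\Delta_t^2\,.
\]
The left side equals $(1-\lambda+o(1))(q_*-q_{t+1})$. Hence $q_*-q_{t+1}=O(\Delta_t^2)$, so $\Delta_t\sim q_*-q_t$, and the claim follows.\qed

\subsection{Proof of Corollary \ref{cor:noiseless}}

In both models, $m_\beta,\ell_s$ are continuous with linear growth and $v_\beta,r_s$ are continuous. So the second part of Theorem \ref{thm:glm} applies.

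In each case we exhibit a convex function $D_t$ on $(0,s_t]$ that has the sign of $\Psi_t(x)-x$, with $\Psi_t$ as in \eqref{eq:innermap}, and that satisfies $D_t(0+)>0$. Since $\Psi_t(s_t)\le s_t$, a root exists. Thus $s_{t+1}>0$ and $e_{t+1}>0$. If also $D_t(s_t)<0$, then by continuity and convexity,
\begin{equation}\label{eq:bracket}
D_t(x)>0\ \Rightarrow\ s_{t+1}>x\,,\qquad D_t(x)<0\ \Rightarrow\ s_{t+1}<x\,.
\end{equation}
The integrands below are at most $2$ when $x\le s_t/2$, which justifies the passages to the limit.

\paragraph{Phase retrieval.}
Here $v_\beta=1/(1+\eps_0+\beta)$ is deterministic. So $L(\beta_t,\beta)=1/(1+\eps_0+\beta)$, and $e_t=\delta s_t$ for $t\ge1$. Given $(Y,P)$, the variable $P+\xi$ equals $\pm Y$ with odds $e^{2YP/s_t}$. Hence $r:=r_{s_t}=Y^2/\cosh^2(YP/s_t)>0$. Take
\[
D_t(x)=\frac1\delta-x\big(1+\eps_0+A(s_t,x)\big)=\E\frac r{x+(1-x/s_t)r}-1+\frac1\delta-(1+\eps_0)x\,.
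\]
This function is convex, and $D_t(0+)=1/\delta$.

Now let $s_t\to0$. Comparing with the estimator $Y\,{\rm sign}(P)$ of $P+\xi$ gives
\[
\E r\le4\,\E\big[\xi^2\,\mathbf 1\{|P|\le|\xi|\}\big]=o(s_t)\,.
\]
So $D_t(s_t)\to1/\delta-1<0$. Write $P=\sqrt{1/\delta-s_t}\,N$ and $\xi=\sqrt{s_t}\,N'$, with $N,N'$ fixed. Then $s_t\log r\to-2N^2/\delta$ almost surely. For $z>0$ and $x=\exp\{-2z^2/(\delta s_t)\}$, the integrand in $D_t(x)$ therefore tends to $\mathbf 1\{|N|<z\}$. Thus
\[
D_t(x)\to1/\delta-\PP(|N|>z)\,.
\]
By \eqref{eq:bracket}, $\delta s_t\log(1/s_{t+1})\to2z_\delta^2$, which is the stated rate.

To count rounds, put $a_t=C/e_t$. For large $t$, we have $a_{t+1}\ge e^{a_t}$ if $C<2z_\delta^2$, and $a_{t+1}\le e^{a_t}$ if $C>2z_\delta^2$. Hence $\log^*(1/e_t)=t+O(1)$.

\paragraph{Compressed sensing.}
Here $r_s=0$. So $A(s,x)=1/x$, and $\beta_t=1/s_t$ for $t\ge1$. Take
\[
D_t(x)=\E\frac{v_{\beta_t}}{x+(1-x\beta_t)v_{\beta_t}}-\delta\,.
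\]
This function is convex, and $D_t(0+)=1-\delta$. Let $\varpi=\PP(\Theta\ne0\mid H_\beta)$. Then
\[
\frac\varpi{1-\varpi}=\frac\alpha{1-\alpha}\,\frac{e^{H_\beta^2/(2+2\beta)}}{\sqrt{1+\beta}}\,,\qquad v_\beta=\frac\varpi{1+\beta}+\varpi(1-\varpi)\frac{H_\beta^2}{(1+\beta)^2}\,.
\]

Let $\beta\to\infty$ with $H_\beta=\beta\Theta+\sqrt\beta N$. Almost surely, $\beta v_\beta\to1$ on $\{\Theta\ne0\}$ and $\beta^{3/2}v_\beta\to Q$ on $\{\Theta=0\}$. Also $\E\varpi=\alpha$, and
\[
\E[\varpi(1-\varpi)H_\beta^2]=\beta\,\E[\varpi N^2\,\mathbf 1\{\Theta=0\}]=o(\beta)\,.
\]
So $\beta\,\mmse(\beta)\to\alpha$. This gives $e_t\sim\alpha s_t$ and $D_t(s_t)\to\alpha-\delta<0$. For fixed $a>0$,
\[
D_t(as_t^{3/2})\to\alpha+(1-\alpha)\,\E\frac Q{a+Q}-\delta\,.
\]
The right side decreases strictly from $1-\delta$ to $\alpha-\delta$ as $a$ ranges over $(0,\infty)$. By \eqref{eq:bracket}, $s_{t+1}/s_t^{3/2}\to a_*$, which is the stated rate.

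\paragraph{First order methods.}
The recursion is $\beta_{t+1}=A(s_t,s_t)$, with error $\delta s_{t+1}=\mmse(\beta_{t+1})$. We showed above that $sA(s,s)=1-\E r_s/s\to1$ as $s\to0$ in both models. Moreover, $\beta\,\mmse(\beta)$ tends to $1$ in phase retrieval and to $\alpha$ in compressed sensing. Hence $s_{t+1}/s_t$ tends to $1/\delta$ and to $\alpha/\delta$, respectively.\qed

\end{document}
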